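# Finite-Sum and Federated Optimization in $\sqrt d$ Epochs

Claude

*Autonomous unpublished manuscript*

## Abstract

How many passes over the data are needed to minimize an average of $n$ convex functions of $d$ variables, if nothing is assumed about conditioning? Guarantees for shuffling and variance-reduced methods are polynomial in the condition number or in $1/\varepsilon$. Cutting-plane methods avoid this dependence but take $O(d\log(1/\varepsilon))$ passes. We show that for large $n$ the answer is $\sqrt d$, up to logarithms. Our algorithm makes $\tilde O(n\sqrt d+\mathrm{poly}(d))$ first-order oracle calls on arbitrary Lipschitz convex losses. At inverse polynomial accuracy, every randomized method needs $\tilde\Omega(n\sqrt d)$ calls. This also determines how many client contacts federated first-order methods require, even with polynomially many local steps. Finally, we give a federated protocol that uploads $\tilde O(d(n+d))$ bits in total, which is optimal up to a logarithm when $n\ge d$.

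## 1 Introduction

We study the regularized finite-sum problem
$$
\min_{x\in\mathbb R^d}\Big[f(x)+\psi(x)\Big],\qquad f=\frac1n\sum_{i=1}^n f_i. \tag{1}
$$
Here $f_i$ is the loss of one data point or, in federated learning, of one client. We take $\psi$ to be the indicator of the unit ball $\mathbb B$ and treat other regularizers in Section 6.

**Assumption 1.** Each $f_i$ is convex on $\mathbb B$. An oracle call $(i,x)$ with $x\in\mathbb B$ returns $f_i(x)$ and a subgradient $\nabla f_i(x)$ of norm at most $1$.

Fix a minimizer $x_*$ and $\varepsilon\in(0,1/2)$. An *$\varepsilon$-solution* is a point $x\in\mathbb B$ with $f(x)\le f(x_*)+\varepsilon$. We write $F=\sum_i f_i$ and $\Lambda=\log(2nd/\varepsilon)$. A tilde hides powers of $\Lambda$.

A Lipschitz constant $G$ and a radius $R$ only replace $\varepsilon$ by $\varepsilon/(GR)$. Bounds that are polylogarithmic in $1/\varepsilon$ are therefore insensitive to conditioning.

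**Stochastic methods.** Mishchenko, Khaled and Richtárik (2021) introduced ProxRR and FedRR, which spend one proximal step or one communication round per epoch. The number of epochs is thus their central cost. The theory of reshuffling has since been sharpened considerably (Liu, 2026; Li, 2026).

For smooth strongly convex losses with condition number $\kappa$, variance reduction needs $\tilde O(1+\sqrt{\kappa/n})$ epochs (Allen-Zhu, 2017). This is optimal in high dimension (Woodworth and Srebro, 2016). All of these guarantees deteriorate polynomially with the conditioning or the accuracy.

**Methods that ignore conditioning.** Cutting-plane methods solve (1) with $O(d\log(1/\varepsilon))$ subgradients of $f$, which is optimal if $f$ is a single black box (Nemirovski and Yudin, 1983). For a finite sum, this costs $\tilde O(nd)$ calls.

The improvements we know of require structure. Dong et al. (2022) use $\tilde O(\sum_i d_i)$ calls when $f_i$ depends on only $d_i$ coordinates. Lee and Sidford (2014) solve explicit linear programs in $\tilde O(\sqrt d)$ iterations. Sampling methods for general LP-type problems take a number of passes that is linear in $d$ (Clarkson, 1995; Assadi, Karpov and Zhang, 2019).

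To our knowledge, it was unknown whether the finite-sum structure alone gives a polynomial saving over $nd$ at high accuracy.

## 2 Contributions

**An algorithm with $\tilde O(\sqrt d)$ epochs.** Algorithm 1 solves (1) with $\tilde O(n\sqrt d+\mathrm{poly}(d))$ calls (Theorem 1). It needs no smoothness, strong convexity or barrier for the $f_i$. Its main ingredient is Lemma 2, which shows that logarithmically many test points reveal every function that is large on even an inverse polynomial fraction of the current search distribution.

**A matching lower bound.** Every randomized method needs $\tilde\Omega(n\sqrt d)$ calls (Theorem 2). Hence, for $n\ge\mathrm{poly}(d,\Lambda)$ and $\varepsilon\le 1/(8n\sqrt d)$, the oracle complexity of (1) is
$$
\tilde\Theta(n\sqrt d).
$$

**Application to federated learning.** With $n$ clients in the same regime, $\tilde\Theta(n\sqrt d)$ client contacts are necessary and sufficient for first-order methods, and local steps do not change this. Uploads can be much cheaper: $\tilde O(d(n+d))$ bits suffice for all $n$ and $d$ (Theorem 3). The best earlier bound we know for general convex losses is $\tilde O(nd^2)$ (Ghadiri et al., 2024).

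## 3 Preliminaries

We use the entropic barrier of Bubeck and Eldan (2015).

**Definition 1** (Entropic barrier). For a convex body $C$, let $\mu^\theta$ be the distribution on $C$ with density proportional to $e^{\langle\theta,y\rangle}$. Set
$$
\Gamma(\theta)=\log\mathbb E_{y\sim\mu^0}e^{\langle\theta,y\rangle},\qquad
\varphi(x)=\sup_\theta\{\langle\theta,x\rangle-\Gamma(\theta)\}.
$$
For $x\in\operatorname{int}C$, let $\mu_x$ be the unique $\mu^\theta$ with mean $x$. A sample from $\mu_x$ is a *probe* of $x$.

The first lemma collects known facts behind simulated annealing (Kalai and Vempala, 2006), together with a form of Grünbaum's inequality. The supplementary material contains the proofs.

**Lemma 1.** Let $g\ge0$ be concave on $C$ and positive on its interior, and let $U$ be convex and Lipschitz. For $k\ge0$ and $\beta>0$, put $N=d+k$ and $\pi_\beta\propto g^ke^{-\beta U}$ on $C$.

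- (a) $\operatorname{Var}_{\pi_\beta}(\beta U)\le N$. If $\beta\le\beta'\le(1+N^{-1/2})\beta$, then $\mathbb E_{\pi_\beta}(d\pi_{\beta'}/d\pi_\beta)^2\le e$.
- (b) For every $u\in C$, $\ \mathbb E_{\pi_\beta}U-U(u)\le\mathbb E_{\pi_\beta}\langle\nabla U(x),x-u\rangle\le N/\beta$.
- (c) Every bounded concave $D$ satisfies $\pi_\beta(D\ge\mathbb E_{\pi_\beta}D)\ge1/e$.

Moreover, $g=e^{-\varphi/d}$ is concave on $C$.

Giving the barrier a weight $W$ makes a sample far less likely than its probe to leave a convex set. The next lemma quantifies this.

**Lemma 2** (Probes amplify rare violations). Let $W\ge1$, let $U$ be convex and Lipschitz, and let $\pi\propto e^{-W\varphi-U}$ on $C$. For a closed convex set $K$, put $q(x)=\mu_x(K^c)$. Then
$$
\pi(K^c)\cdot\pi(q\le1/8)\le e^{-W/20}.
$$

If probes miss $K$ with small constant probability, then $W=O(\log n)$ makes the samples miss $K$ with probability $1/\mathrm{poly}(n)$. This permits a union bound over all $n$ losses. The proof follows the approach to concentration through the Prékopa–Leindler inequality (Maurey, 1991; Bobkov and Ledoux, 2000).

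## 4 Theory for general convex losses

Each phase of the algorithm halves the error. It first linearizes every $f_i$ at an anchor point, as SVRG does (Johnson and Zhang, 2013), leaving remainders $h_i\ge0$. As in Clarkson (1995), about $\sqrt n$ sampled functions then define a region $C$. At each point of $C$, only a few remainders are large.

The phase anneals the distribution $e^{-W\varphi-\beta F}$ on $C$ through $\tilde O(\sqrt d)$ temperatures. At each temperature, one pass finds the remainders that are large at the probes. These are kept exactly, and the others are subsampled.

For a sufficiently large absolute constant $c_0$, the parameters are
$$
J=\lceil\log_2(2/\varepsilon)\rceil,\quad \delta=\frac1{2000J},\quad W=\lceil20\log(80n/\delta)\rceil,\quad N=d(W+1),
$$
$$
p=n^{-1/2},\quad p'=\min\{1,\ p\,(c_0Nd\Lambda/\delta^3)^2\},\quad m=\lceil c_0\Lambda\rceil .
$$
The routine $\mathrm{Sample}(U)$ returns a pair $(x,y)\in C^2$. Its law is within total variation $\delta/2$ of drawing $x\propto e^{-W\varphi-U}$ and then $y\sim\mu_x$. Lemma 4 implements it with standard log-concave samplers.

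> **Algorithm 1: Annealing with probes**
>
> Set $z=0$ and $\Delta=2n$. Repeat steps 1–5 for $J$ phases, then return $z$.
>
> 1. *(Pass.)* Let $\ell_i(x)=f_i(z)+\langle\nabla f_i(z),x-z\rangle$ and $h_i=f_i-\ell_i$.
> 2. Put each index in $S$ independently with probability $p$. Let $\tau=p\Delta/\delta$ and $C=\{x\in\mathbb B:\sum_{i\in S}h_i(x)\le\tau\}$. Let $\varphi$ be the entropic barrier of $C$.
> 3. Let $\bar\beta=2N/(\delta\Delta)$. Define $\beta_0=0$, $\beta_1=1/(2n)$ and $\beta_{j+1}=\min\{(1+N^{-1/2})\beta_j,\bar\beta\}$, ending at $\beta_Q=\bar\beta$. Set $\tilde F_0=0$.
> 4. For $j=0,\dots,Q-1$:
>    - Draw $m$ independent pairs $(x,y)$ from $\mathrm{Sample}(\beta_j\tilde F_j)$.
>    - *(Pass.)* Let $H$ be the set of $i$ with $h_i(y)>\tau$ for at least one of these $y$.
>    - Put each index in a fresh set $S'$ independently with probability $p'$, and set
>      $$\tilde F_{j+1}=\sum_{i}\ell_i+\sum_{i\in H}h_i+\frac1{p'}\sum_{i\in S'\setminus H}h_i .$$
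> 5. Draw $(x,y)$ from $\mathrm{Sample}(\bar\beta\tilde F_Q)$. Set $z=x$ and halve $\Delta$.

**Theorem 1.** Under Assumption 1, with probability at least $0.99$, Algorithm 1 returns an $\varepsilon$-solution after
$$
O\big(n\sqrt d\,\Lambda^{7/2}\big)+\sqrt n\,\mathrm{poly}(d,\Lambda)
$$
oracle calls and $\mathrm{poly}(n,d,\Lambda)$ arithmetic operations. It makes $O(\sqrt d\,\Lambda^{5/2})$ passes, each in an arbitrary order. Between passes it accesses only $\sqrt n\,\mathrm{poly}(d,\Lambda)$ functions.

Since $\sqrt n\,t\le n+t^2$, the number of calls is $\tilde O(n\sqrt d+\mathrm{poly}(d))$.

**Comparison with cutting planes.** For large $n$, Theorem 1 saves a factor $\tilde\Omega(\sqrt d)$. No method that sees only subgradients of the average can achieve this.

**Comparison with stochastic methods.** For large $n$, the bound improves on accelerated variance reduction once $\kappa\gg nd$. It continues to hold for losses that are neither smooth nor strongly convex.

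## 5 A matching lower bound

We allow methods to take local steps. A *contact* is a batch of at most $B$ adaptive oracle calls to one function $f_i$. When $B=1$, contacts are oracle calls.

**Theorem 2.** There is an absolute constant $c>0$ with the following property. Let $n\ge d$ and $\varepsilon\le1/(8n\sqrt d)$. Suppose a randomized method finds an $\varepsilon$-solution with probability at least $2/3$ on every instance satisfying Assumption 1. Then its worst-case number of contacts is at least
$$
\frac n{80}\left\lfloor c\sqrt{\frac d{\log(2ndB)}}\right\rfloor .
$$

The construction uses a chain of hidden directions in the style of Nemirovski (1994), and a simplified form of the wall function of Bubeck et al. (2019). Those works bound the depth of parallel algorithms. Here the method is fully sequential, so we hide each link of the chain in a different summand. That summand is indistinguishable from the others until the preceding link is found. Each link therefore costs $\Omega(n)$ new contacts.

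## 6 Extensions

**Other regularizers.** A known Lipschitz convex regularizer can be added to every $f_i$. For a known closed convex constraint $X\subseteq\mathbb B$, add $\operatorname{dist}(\cdot,X)$ to every $f_i$ and project the output onto $X$. This penalty is exact because $f$ is $1$-Lipschitz. In both cases Theorem 1 applies after rescaling.

**Feasibility.** Suppose closed convex sets $K_1,\dots,K_n$ have a common point in $\mathbb B$. Apply Theorem 1 to $f_i=\operatorname{dist}(\cdot,K_i)$ with accuracy $\varepsilon/n$. It finds a point within distance $\varepsilon$ of every set using $\tilde O(n\sqrt d+\mathrm{poly}(d))$ projections.

## 7 Federated learning

Now let $f_i$ be the entire local loss of client $i$. We assume no similarity between clients.

**Client contacts.** The server can run Algorithm 1 by sending query points to clients. In total it sends $\tilde O(n\sqrt d+\mathrm{poly}(d))$ vectors. Each client uploads a gradient only $J$ times, and all its other replies are scalars.

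Ghadiri et al. (2024) obtain communication with leading term $nd^{3/2}$ for linear programs and $nd^2$ for general convex sums. Counted in real numbers, Algorithm 1 attains the former for all convex sums. By Theorem 2, its number of contacts is optimal up to logarithms for large $n$. This holds even against methods that, like FedRR, take polynomially many local steps.

**Uplink bits.** Work on compression commonly charges only for uploads and treats broadcast as free. Its bounds depend polynomially on conditioning (He, Huang and Yuan, 2023). This accounting is the blackboard version of the problem of Tsitsiklis and Luo (1987).

Algorithm 2 keeps a separate lower model $\hat f_i$ for each client, as multicut methods do (Birge and Louveaux, 1988). Applying the center-of-gravity method to the epigraph formulation in dimension $n+d$ would also use few cuts, but locating them could cost $n^2$ bits. We avoid that cost by collecting up to $\lceil n/d\rceil$ cuts per round. Each client first subtracts a constant so that $f_i(0)=0$.

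> **Algorithm 2: Selective uploads**
>
> Set $\hat f_i\equiv-1$, $\beta=1/n$ and $k=\lceil n/d\rceil$. Repeat:
>
> 1. Let $\hat F=\sum_i\hat f_i$, let $\pi\propto e^{-\beta\hat F}$ on $\mathbb B$, and let $\bar x$ be the mean of $\pi$.
> 2. Client $i$ computes $v_i=\beta(f_i(\bar x)-\mathbb E_\pi\hat f_i)$ and holds $\lfloor(n/d)\max\{v_i,0\}\rfloor$ tokens. Clients report their tokens in unary, in order, stopping when $k$ have been reported.
> 3. If $k$ tokens were reported, each client that reported a token uploads an affine $\ell_i\le f_i$ on $\mathbb B$ with $\ell_i(\bar x)\ge f_i(\bar x)-1/(2n\beta)$. Replace its model by $\max\{\hat f_i,\ell_i\}$.
> 4. Otherwise, return $\bar x$ if $\beta\ge3d/(n\varepsilon)$, and double $\beta$ if not.

**Theorem 3.** Let Assumption 1 hold.

- (a) Algorithm 2 returns an $\varepsilon$-solution in $O(d\log(2d/\varepsilon))$ rounds. The clients upload $O((n+d)\log(2d/\varepsilon))$ affine functions and $O(d(n+d)\log^2(2d/\varepsilon))$ bits in total.
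- (b) If $\varepsilon\le(4n)^{-4}$, every randomized blackboard protocol with success probability $2/3$ needs at least $\frac18nd\log_2(1/\varepsilon)$ bits.

Part (b) uses the averaging instance of Alistarh and Korhonen (2021). Thus, for $n\ge d$, minimizing arbitrary convex losses costs only a logarithmic factor more uplink than averaging $n$ vectors.

## 8 Limitations

These are complexity results, and we report no experiments. The polynomial in Theorem 1 comes from nested sampling routines and has large degree. The oracle complexity for $n$ below that polynomial remains open. Algorithm 2 uses exact integration at the server. Theorem 2 concerns oracle access and is not a lower bound on downlink bits.

## References

- D. Alistarh, J. Korhonen. Towards tight communication lower bounds for distributed optimisation. NeurIPS, 2021.
- Z. Allen-Zhu. Katyusha: the first direct acceleration of stochastic gradient methods. STOC, 2017.
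- S. Assadi, N. Karpov, Q. Zhang. Distributed and streaming linear programming in low dimensions. PODS, 2019.
- A. Belloni, T. Liang, H. Narayanan, A. Rakhlin. Escaping the local minima via simulated annealing: optimization of approximately convex functions. COLT, 2015.
- J. Birge, F. Louveaux. A multicut algorithm for two-stage stochastic linear programs. Eur. J. Oper. Res., 1988.
- S. Bobkov, M. Ledoux. From Brunn–Minkowski to Brascamp–Lieb and to logarithmic Sobolev inequalities. GAFA, 2000.
- S. Bubeck, R. Eldan. The entropic barrier: a simple and optimal universal self-concordant barrier. COLT, 2015.
- S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li, A. Sidford. Complexity of highly parallel non-smooth convex optimization. NeurIPS, 2019.
- S. Chewi. The entropic barrier is $n$-self-concordant. arXiv preprint, 2021.
- K. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. J. ACM, 1995.
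- S. Dong, H. Jiang, Y. T. Lee, S. Padmanabhan, G. Ye. Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity. NeurIPS, 2022.
- M. Ghadiri, Y. T. Lee, S. Padmanabhan, W. Swartworth, D. Woodruff, G. Ye. Improving the bit complexity of communication for distributed convex optimization. STOC, 2024.
- Y. He, X. Huang, K. Yuan. Unbiased compression saves communication in distributed optimization: when and how much? arXiv:2305.16297, 2023.
- R. Johnson, T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. NeurIPS, 2013.
- A. Kalai, S. Vempala. Simulated annealing for convex optimization. Math. Oper. Res., 2006.
- Y. T. Lee, A. Sidford. Path finding methods for linear programming. FOCS, 2014.
- J. Li. Centered permutation prefixes for SGD with random reshuffling. arXiv:2609.04578, 2026.
- Z. Liu. Random reshuffling dominates stochastic gradient descent. arXiv:2606.32005, 2026.
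- L. Lovász, S. Vempala. Fast algorithms for logconcave functions: sampling, rounding, integration and optimization. FOCS, 2006.
- L. Lovász, S. Vempala. The geometry of logconcave functions and sampling algorithms. Random Struct. Algorithms, 2007.
- B. Maurey. Some deviation inequalities. GAFA, 1991.
- K. Mishchenko, A. Khaled, P. Richtárik. Proximal and federated random reshuffling. arXiv:2102.06704, 2021.
- A. Nemirovski. On parallel complexity of nonsmooth convex optimization. J. Complexity, 1994.
- A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization.* Wiley, 1983.
- J. Tsitsiklis, Z.-Q. Luo. Communication complexity of convex optimization. J. Complexity, 1987.
- B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. NeurIPS, 2016.

# Supplementary Material

## A Basic notions and proof of Lemma 1

The Prékopa–Leindler inequality states that if nonnegative measurable functions satisfy $w(\frac{a+b}2)^2\ge u(a)v(b)$ for all $a,b$, then $(\int w)^2\ge\int u\int v$. Prékopa's theorem states that marginals of log-concave functions are log-concave. We also use Pinsker's inequality, $\mathrm{KL}\ge2\,\mathrm{TV}^2$.

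For $x\in\operatorname{int}C$, exponential family duality gives $\mu_x=\mu^{\nabla\varphi(x)}$, $\nabla^2\varphi(x)=\operatorname{Cov}(\mu_x)^{-1}$, and
$$
\varphi(x)=\mathrm{KL}(\mu_x\|\mu^0)=\min\{\mathrm{KL}(\nu\|\mu^0):\nu\text{ has mean }x\}. \tag{2}
$$

**Proof of Lemma 1.** Let $Z(\beta)=\int_Cg^ke^{-\beta U}$.

(a) Substituting $y=\beta x$ gives
$$
\beta^NZ(\beta)=\int_{\beta C}\big(\beta g(y/\beta)\big)^ke^{-\beta U(y/\beta)}\,dy .
$$
The integrand is jointly log-concave in $(y,\beta)$, so $\beta^NZ(\beta)$ is log-concave. Hence $\operatorname{Var}_{\pi_\beta}U=(\log Z)''\le N/\beta^2$. For $\beta'=(1+s)\beta$, the second moment of the density ratio is
$$
\frac{Z(\beta)Z(2\beta'-\beta)}{Z(\beta')^2}\le\Big(\frac{(1+s)^2}{1+2s}\Big)^N\le e^{s^2N}.
$$

(b) For $t\in(0,1)$, put $x_t=u+t(x-u)$. Then $x_t\in C$ and $g(x_t)\ge tg(x)$, so
$$
Z(\beta)\ge t^N\int_Cg(x)^ke^{-\beta U(x_t)}\,dx .
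$$
By Jensen's inequality, $\beta\,\mathbb E[U(x)-U(x_t)]\le N\log(1/t)$. Divide by $1-t$ and let $t\uparrow1$, using that $U$ is Lipschitz and differentiable almost everywhere. This proves the second inequality. The first is convexity.

(c) The function $G(s)=\pi_\beta(D\ge s)$ is log-concave by Prékopa's theorem. Also $\Pr(G(D)\le t)\le t$ for $t\in[0,1]$. Thus $\log G(\mathbb ED)\ge\mathbb E\log G(D)\ge-1$.

Finally, apply (a) with $k=0$, $\beta=1$ and $U=-\langle\theta,\cdot\rangle$. It gives $\theta^\top\operatorname{Cov}(\mu^\theta)\theta\le d$, which is the sharp barrier parameter (Chewi, 2021). Equivalently, $\nabla\varphi\nabla\varphi^\top\preceq d\,\nabla^2\varphi$, so $e^{-\varphi/d}$ is concave. ∎

## B Proof of Lemma 2

Take $a,b\in\operatorname{int}C$ with $a\notin K$ and $q(b)\le1/8$. Some closed halfspace with $a$ on its boundary is disjoint from $K$. Since $\mu_a$ has mean $a$, Lemma 1(c) gives $q(a)\ge1/e$. Therefore
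$$
\mathrm{TV}(\mu_a,\mu_b)^2\ge(1/e-1/8)^2\ge1/20 .
$$
The mixture $\nu=(\mu_a+\mu_b)/2$ has mean $(a+b)/2$. By (2) and Pinsker's inequality,
$$
\begin{aligned}
\varphi\Big(\frac{a+b}2\Big)\le\mathrm{KL}(\nu\|\mu^0)
&=\frac{\varphi(a)+\varphi(b)}2-\frac{\mathrm{KL}(\mu_a\|\nu)+\mathrm{KL}(\mu_b\|\nu)}2\\
&\le\frac{\varphi(a)+\varphi(b)}2-\frac1{40}.
\end{aligned}
$$
Because $U$ is convex, the density of $\pi$ satisfies $e^{-W/20}\pi(\frac{a+b}2)^2\ge\pi(a)\pi(b)$. Apply Prékopa–Leindler with $u=\pi1_{K^c}$, $v=\pi1_{\{q\le1/8\}}$ and $w=e^{-W/40}\pi$. ∎

## C Proof of Theorem 1

In every phase, $n\varepsilon\le\Delta\le2n$. Hence $W=O(\Lambda)$ and $Q=O(\sqrt N\Lambda)=O(\sqrt d\,\Lambda^{3/2})$. Each $h_i$ is nonnegative, convex and $2$-Lipschitz. Write $\bar h_i=\min\{h_i,\tau\}$.

### C.1 Subsampling the remainders

**Lemma 3.** There is $A=O(d\Lambda/p)$ such that the following hold in each phase.

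- (a) With probability at least $1-\delta$, $\sum_i\bar h_i(y)\le A\tau$ for all $y\in C$.
- (b) Condition on (a) and on everything preceding the draw of $S'$. With probability at least $1-\delta/Q$,
$$
\sup_{x\in C}\Big|\sum_{i\notin H}\Big(\frac{1_{\{i\in S'\}}}{p'}-1\Big)\bar h_i(x)\Big|\le\frac{\delta}{10\bar\beta}.
$$

**Proof.** (a) Fix a net of $\mathbb B$ with radius $\min\{1,\tau/(2n)\}$ and $e^{O(d\Lambda)}$ points. At a net point $u$, the variable $X_u=\sum_{i\in S}\bar h_i(u)/\tau$ is a sum of independent terms in $[0,1]$.

If $\sum_i\bar h_i(u)\ge(A-1)\tau$ and $p(A-1)\ge4$, Chernoff's bound gives $\Pr(X_u\le2)\le e^{-p(A-1)/8}$. For a suitable $A=O(d\Lambda/p)$, with probability at least $1-\delta$ no such net point has $X_u\le2$.

Every $y\in C$ has a nearest net point $u$ with $X_u\le2$. Thus $\sum_i\bar h_i(y)\le\sum_i\bar h_i(u)+\tau\le A\tau$.

(b) The sum vanishes if $p'=1$, so assume $p'<1$. The sum is $(2n/p')$-Lipschitz. A net of $C$ with $e^{O(d\Lambda)}$ points therefore approximates the supremum within $\delta/(20\bar\beta)$.

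At each net point the terms are independent, centered and bounded by $\tau/p'$. Their total variance is at most $A\tau^2/p'$. By Bernstein's inequality and $p'\ge p$, with probability at least $1-\delta/Q$ all values on the net are at most
$$
O\Big(\frac{\tau d\Lambda}{\sqrt{pp'}}\Big)=\frac1{\bar\beta}\,O\Big(\frac{Nd\Lambda}{\delta^2}\sqrt{\frac p{p'}}\Big)
$$
in absolute value. Here we used $\tau\bar\beta=2Np/\delta^2$. For large $c_0$, this is at most $\delta/(20\bar\beta)$. ∎

### C.2 Implementing the sampler

We use the following standard result.

**Fact** (Lovász and Vempala, 2006, 2007). Let a convex body $D$ have a membership oracle, contain a given ball of radius $r\le1/2$, and have diameter at most $1/r$. Let $V$ be convex on $D$ with oscillation at most $R$, where $R\ge2$. With $\mathrm{poly}(d,1/\eta,\log(R/r))$ operations, membership tests and evaluations of $V$, one can:

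1. sample a point of $D$ within total variation $\eta$ of the density proportional to $e^{-V}$;
2. estimate $\log\int_De^{-V}$ within $\eta$, with probability $1-\eta$;
3. find an $\eta$-minimizer of $V$, with probability $1-\eta$.

Evaluations of $V$ with inverse polynomial additive error and failure probability suffice. All three tasks can be performed by annealing with the Metropolis ball walk, which uses $V$ only through acceptance probabilities and importance ratios. An additive error $s$ changes each of these by a factor of at most $e^{2s}$. For inverse polynomial $s$, the exact and inexact walks can therefore be coupled to agree with probability $1-\eta$. See also Belloni et al. (2015).

**Lemma 4.** Suppose $C\subseteq\mathbb B$ contains a given ball with center $o$ and radius $r$, and $U$ is convex and $R$-Lipschitz with $R\ge2$. Then $\mathrm{Sample}(U)$ can be implemented with $\mathrm{poly}(d,W,1/\delta,\log(R/r))$ operations, membership tests for $C$ and evaluations of $U$.

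**Proof.** Let $t=\delta/(10(N+2R))$ and $C'=o+(1-t)(C-o)$. By concavity of $e^{-\varphi/d}$, the target law of $x$ gives $C'$ mass at least $(1-t)^Ne^{-2tR}\ge1-\delta/10$.

For $x\in C'$, the ball of radius $tr$ around $x$ lies in $C$. Using its uniform distribution in (2) gives $0\le\varphi(x)\le d\log(1/(tr))$. Concavity and nonnegativity of $e^{-\varphi/d}$ give $\langle\nabla\varphi(x),u-x\rangle\le d$ for all $u\in C$. Hence $\|\nabla\varphi(x)\|\le d/(tr)$.

Thus $\varphi(x)$ is the maximum of $\langle\theta,x\rangle-\Gamma(\theta)$ over an explicit ball. Item 2 of the Fact evaluates $\Gamma$, and item 3 then evaluates $\varphi$ to any inverse polynomial accuracy. Item 1 samples $x$ from $C'$ with error $\delta/10$.

Next find, with failure probability $\delta/10$, a $\theta$ whose value is within $\delta^2/50$ of $\varphi(x)$. Since
$$
\mathrm{KL}(\mu_x\|\mu^\theta)=\varphi(x)-\langle\theta,x\rangle+\Gamma(\theta),
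$$
we have $\mathrm{TV}(\mu_x,\mu^\theta)\le\delta/10$. Finally, sample $y$ from $\mu^\theta$ with error $\delta/10$. The five errors sum to $\delta/2$. The routines are nested to constant depth, so the cost is polynomial. ∎

### C.3 Analysis of a phase

We maintain the invariant
$$
\langle\nabla F(z),z-x_*\rangle\le\Delta, \tag{3}
$$
which holds initially. It implies
$$
\sum_ih_i(x_*)=F(x_*)-F(z)+\langle\nabla F(z),z-x_*\rangle\le\Delta .
$$
By Markov's inequality, $x_*\in C$ with probability at least $1-\delta$. Assume this event and that of Lemma 3(a).

On $C$, define $\pi_j\propto e^{-W\varphi-\beta_jF}$ and $\tilde\pi_j\propto e^{-W\varphi-\beta_j\tilde F_j}$. We show by induction that
$$
\mathrm{TV}(\pi_j,\tilde\pi_j)\le\delta/2, \tag{4}
$$
with failure probability at most $2\delta/Q$ per step. For $j=0$ the two distributions coincide.

**Step 1: functions outside $H$ are rarely large at probes.** Put $K_i=\{x\in\mathbb B:h_i(x)\le\tau\}$ and $q_i(x)=\mu_x(K_i^c)$. By (4), each probe has law within $\delta$ of $\int\mu_x\,d\pi_j(x)$.

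If $\mathbb E_{\pi_j}q_i>1/1000$, each probe puts $i$ in $H$ with probability at least $1/2000$. So, except with probability $ne^{-m/2000}\le\delta/Q$, every $i\notin H$ satisfies $\mathbb E_{\pi_j}q_i\le1/1000$.

Next, $\mathbb E_{\pi_j}(d\pi_{j+1}/d\pi_j)^2\le e$. For $j\ge1$, this is Lemma 1(a) with $g=e^{-\varphi/d}$ and $k=Wd$. For $j=0$, it holds because $\beta_1F$ has oscillation at most $1$. Cauchy–Schwarz gives $\mathbb E_{\pi_{j+1}}q_i\le\sqrt{e/1000}\le1/16$, and therefore
$$
\pi_{j+1}(q_i\le1/8)\ge1/2\qquad\text{for all }i\notin H. \tag{5}
$$

**Step 2: the surrogate is accurate on a set of large mass.** Let $G=C\cap\bigcap_{i\notin H}K_i$ and $\eta=\delta/10$. Lemma 2 and (5) give
$$
\pi_{j+1}(G^c)\le2ne^{-W/20}\le\eta .
$$
On $G$ we have $h_i=\bar h_i$ for every $i\notin H$. By Lemma 3(b), except with probability $\delta/Q$,
$$
\beta_{j+1}|\tilde F_{j+1}-F|\le\eta\quad\text{on }G. \tag{6}
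$$

**Step 3: the surrogate also puts little mass outside $G$.** For $t\in[0,1]$, let
$$
\pi^t\propto\exp\big(-W\varphi-\beta_{j+1}((1-t)F+t\tilde F_{j+1})\big),\qquad r(t)=\pi^t(G^c).
$$
The function $r$ is continuous, and $r(0)\le\eta$. By (6), the conditional densities of $\pi^t$ and $\pi^0$ on $G$ differ by a factor of at most $e^{2\eta}$. If $r(t)\le1/2$, then (5) gives
$$
\pi^t(q_i\le1/8)\ge\tfrac12e^{-2\eta}\big(\tfrac12-\eta\big)\ge\tfrac18\qquad\text{for all }i\notin H .
$$
Since $\tilde F_{j+1}$ is convex, Lemma 2 applies to $\pi^t$ and yields $r(t)\le8ne^{-W/20}\le\eta$. Thus $r$ takes no value in $(\eta,1/2]$, and continuity forces $r(1)\le\eta$. Consequently,
$$
\mathrm{TV}(\pi^0,\pi^1)\le r(0)+r(1)+1-e^{-2\eta}\le4\eta,
$$
which proves (4) for $j+1$.

**Step 4: the new anchor.** The variable $\langle\nabla F(x),x-x_*\rangle$ is nonnegative. By Lemma 1(b), its mean under $\pi_Q$ is at most $N/\bar\beta=\delta\Delta/2$. The new anchor has law within $\delta$ of $\pi_Q$. It therefore satisfies (3) with $\Delta/2$, except with probability $2\delta$.

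### C.4 Total cost

After $J$ phases, (3) gives $F(z)-F(x_*)\le2n2^{-J}\le n\varepsilon$.

There are $J(Q+1)=O(\sqrt d\,\Lambda^{5/2})$ passes, and each uses $O(nm)$ calls. By Lemma 3(a), $|H|\le mA$. By Markov's inequality, $|S|\le np/\delta$ and all sets $S'$ of a phase have size at most $np'Q/\delta$, except with probability $2\delta$. A membership test for $C$ or an evaluation of $\tilde F_j$ thus takes $\sqrt n\,\mathrm{poly}(d,\Lambda)$ calls.

Put $s=\min\{1,\tau/(2n)\}$. Since $h_i(z)=0$, the body $C$ contains the ball of radius $s/2$ around $(1-s/2)z$. Also, $\beta_j\tilde F_j$ is $(3n\bar\beta/p')$-Lipschitz. Lemma 4 therefore applies with $\log(R/r)=O(\Lambda)$, which gives the second term of the cost. The total failure probability is at most $8\delta J<0.01$. ∎

## D Proof of Theorem 2

**The instance.** Let $T=\lfloor c\sqrt{d/\log(2ndB)}\rfloor$. We may assume $T\ge1$, and $T\le d/2$ for small $c$. Set
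$$
a=(T+1)^{-1/2},\qquad\gamma=\frac1{4T},\qquad\rho=\frac\gamma a .
$$
Draw uniformly random orthonormal vectors $v_0,\dots,v_T$. Independently draw uniformly random distinct indices $i_0,\dots,i_T$. For $1\le j\le T+1$, define
$$
w_j(x)=\max\{\langle y,x\rangle:\ \|y\|\le1,\ |\langle y,v_l\rangle|\le\gamma\text{ for all }l<j\}.
$$
The wall is $w=w_{T+1}$. The links of the chain are
$$
u_0(x)=a-\langle v_0,x\rangle,\qquad u_l(x)=\tfrac12\langle v_{l-1}-v_l,x\rangle-\gamma\rho\quad(1\le l\le T).
$$
Let $b=\max\{w-\rho,0\}$. Set $f_{i_l}=\max\{b,u_l\}$ for $0\le l\le T$, and $f_i=b$ for all other indices. These functions are convex and $1$-Lipschitz.

For $b$, the oracle returns the subgradient $0$ if $w(x)\le\rho$. Otherwise it returns the least-norm maximizer defining $w(x)$. For $f_{i_l}$, it gives the same answer unless $u_l(x)>b(x)$, in which case it uses $u_l$.

The unit vector $x_*=a\sum_lv_l$ satisfies $w(x_*)\le\gamma a(T+1)=\rho$, and all $u_l(x_*)\le0$. Hence $\min F=0$. Telescoping the links gives
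$$
\langle v_T,x\rangle\ge a-2T\gamma\rho-2F(x)\ge\tfrac34a-2F(x).
$$
Since $n\varepsilon\le a/8$, every $\varepsilon$-solution satisfies
$$
\langle v_T,x\rangle\ge a/2>\gamma. \tag{7}
$$

**Generic points reveal nothing.** Let $x_\perp$ be the component of $x$ orthogonal to $v_0,\dots,v_{j-1}$. Call $x$ *$j$-generic* if $|\langle v_l,x\rangle|\le\gamma\|x_\perp\|$ for all $l\ge j$.

The least-norm maximizer for $w_j(x)$ lies in $\operatorname{span}(v_0,\dots,v_{j-1},x_\perp)$, because projection onto this space preserves feasibility and the objective. If $x$ is $j$-generic, this maximizer also satisfies the constraints with $l\ge j$. Thus $w(x)=w_j(x)$, with the same least-norm maximizer.

Moreover, $w_j(x)\ge\|x_\perp\|$. For $l>j$, it follows that
$$
u_l(x)\le\gamma(\|x_\perp\|-\rho)\le\gamma(w(x)-\rho)\le b(x).
$$
So at a $j$-generic point, every index $i_l$ with $l>j$ answers exactly as an ordinary index does.

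**An ideal run.** Fix the method's randomness, and suppose it makes fewer than $nT/80$ contacts. Run it against the following oracle, which starts in stage $1$.

In stage $j$, the oracle uses $w_j$ in place of $w$ and includes only the links $u_0,\dots,u_{j-1}$. If the method contacts $i_j$, the oracle advances to stage $j+1$ before answering. By the preceding argument, the ideal and true runs agree whenever every query is generic for its stage.

In stage $j$, the ideal history depends on the vectors only through $v_0,\dots,v_{j-1}$. Given these vectors and the history, each $v_l$ with $l\ge j$ is uniform on the unit sphere of a subspace of dimension at least $d/2$. By concentration on the sphere, a query or the output fails to be generic with probability at most
$$
2Te^{-d\gamma^2/4}=2Te^{-d/(64T^2)} .
$$
There are at most $nTB+1$ such points. For small $c$, all are generic with probability at least $0.99$.

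At the start of stage $j\le T$, the index $i_j$ is uniform among at least $n/2$ possibilities. Answers do not depend on it until it is contacted. The stage therefore ends within $n/40$ contacts with probability at most $1/20$.

Finishing all $T$ stages within $nT/80$ contacts requires at least $T/2$ such short stages. By Markov's inequality, this has probability at most $1/10$.

With probability at least $0.89$, the true output is therefore $j$-generic for some $j\le T$. By (7), it is not an $\varepsilon$-solution. Averaging over the method's randomness completes the proof. ∎

## E Proofs for federated learning

### E.1 Proof of Theorem 3(a)

Write $F_*=F(x_*)$, and consider the potential
$$
Z=\mathbb E_{x\sim\mathrm{Unif}(\mathbb B)}\,e^{-\beta(\hat F(x)-F_*)} .
$$
Initially $Z\le e$. Throughout the run, $\hat F\le F$ and $1\le n\beta\le6d/\varepsilon$. Restricting the expectation to $x_*+(\mathbb B-x_*)/(2n\beta)$ gives
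$$
Z\ge e^{-1}(12d/\varepsilon)^{-d}. \tag{8}
$$

**Rounds with uploads.** Let $I$ be the set of uploading clients. Then $|I|\le k$ and $\sum_{i\in I}v_i\ge kd/n\ge1$. The function $D=\beta\sum_{i\in I}(\ell_i-\hat f_i)$ is concave, and $\mathbb E_\pi D\ge1/2$.

The update raises $\beta\hat F$ by at least $\max\{D,0\}$. By Lemma 1(c), it multiplies $Z$ by at most $1-(1-e^{-1/2})/e<0.86$.

**Rounds without uploads.** Fewer than $k$ tokens exist, so $\sum_iv_i\le(d/n)(k-1+n)\le d+1$. By Lemma 1(b),
$$
\beta F(\bar x)\le\beta\,\mathbb E_\pi\hat F+d+1\le\beta\min_{\mathbb B}\hat F+3d .
$$
This gives $F(\bar x)-F_*\le3d/\beta$, so the stopping rule is correct. It also gives $\beta(\hat F-F_*)\ge-3d$ on $\mathbb B$, so doubling $\beta$ multiplies $Z$ by at most $e^{3d}$.

There are $O(\log(2d/\varepsilon))$ doublings. Comparing with (8) bounds the number of rounds by $O(d\log(2d/\varepsilon))$.

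Each round uses at most $n+k$ bits for tokens and at most $k$ affine functions. A client obtains $\ell_i$ by rounding its linearization at $\bar x$ and lowering the intercept by the rounding error. The permitted error is at least $\varepsilon/(12d)$, so $O(d\log(2d/\varepsilon))$ bits suffice for each function. ∎

### E.2 Proof of Theorem 3(b)

Let $f_i(x)=\|x-z_i\|^2/4$, where the $z_i$ are independent and uniform in $\mathbb B$. Fix the protocol's randomness so that it succeeds with probability at least $2/3$. Let $\Pi$ be its transcript and $\hat x$ its output.

On success, $\|\hat x-\frac1n\sum_jz_j\|\le2\sqrt\varepsilon$. Hence $n\hat x-\sum_{j\ne i}z_j$ is within $2n\sqrt\varepsilon\le\varepsilon^{1/4}/2$ of $z_i$. Fano's inequality gives, in bits,
$$
I\big(z_i;\Pi\mid(z_j)_{j\ne i}\big)\ge\tfrac23d\log_2(2\varepsilon^{-1/4})-1\ge\tfrac18d\log_2(1/\varepsilon).
$$
Each transcript corresponds to a product set of inputs, so the $z_i$ remain independent given $\Pi$. The mutual informations above therefore sum to $I(z_1,\dots,z_n;\Pi)$, which is at most the number of bits sent. ∎
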